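\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Posted-Price Best Responses Under Density-Regularity:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Several firms post menus to a unit-demand agent whose valuations for their goods are independent and who contracts with at most one of them. \citet{ho} shows by optimal control that if the valuation density for a firm's good is density-regular, then each of its best responses to arbitrary rival menus is equivalent to a posted price. We prove this, together with the existence of a best response, by one change of variables. When the agent's surplus is measured in units of the good, every menu is dominated pointwise by a posted price. The proof uses no maximum principle, virtual values, or integration by parts. Ho's statement also asserts that all best responses share the same price. We show by example that this clause is false, and we prove it when the rivals' distribution functions are log-concave.
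\end{abstract}

\section{Introduction}

A monopolist with one good and one buyer can do no better than to post a price \citep{myerson,rz}. A firm with competitors faces a harder problem. The utility it leaves to the buyer determines both what she pays and whether she comes at all, so revenue is not linear in the allocation rule, and lotteries can be strictly profitable.

\citet{ho} studies this problem in a \textbf{menu-posting game}, in which firms offer menus of lotteries to an agent with independent valuations and she picks one firm. The main theorem of that paper assumes \textbf{density-regularity}, $2f(\theta)+\theta f'(\theta)>0$, for the density $f$ of the agent's valuation of a firm's own good. It concludes that every best response of that firm is equivalent to a posted price, whatever its rivals offer. The proof relaxes the problem, applies Pontryagin's maximum principle, differentiates a switching function along the costate equation, and excludes singular arcs.

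We replace these steps by a substitution. If a menu gives type $\theta$ utility $U(\theta)$, then $s(\theta)=U(\theta)/\theta$ is her \textbf{surplus in units of the good}, and her payment is $\theta^2s'(\theta)$. Revenue is therefore an integral over the levels of $s$. Under density-regularity, each level earns more when it is first reached by a higher type. Among menus that give the top type a fixed utility, the posted price reaches every level last. This proves the result.

One clause of Ho's statement cannot be proved, because it is false. As written, the theorem says that a single price describes \emph{all} best responses. We give a duopoly with two density-regular densities in which a firm has exactly two optimal prices. Everything else in the theorem is proved here under the original hypotheses: a best response exists, and each best response is equivalent to exactly one posted price. We recover the common price, against arbitrary rival menus, when the rivals' distribution functions are log-concave. We also show that the substitution applies to correlated valuations under a corresponding monotonicity condition.

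\subsection{Related Literature}

Apart from \citet{ho}, the closest work is \citet[Section~5.1]{gill}. They consider a buyer with a private outside option, as in \citet{rs}, and observe that this is a firm's best-response problem under exclusive competition. Working with a virtual-value representation of revenue, they show that some posted price is optimal if the outside option is nonnegative and independent of the valuation, and the valuation distribution has decreasing marginal revenue. That condition, familiar from \citet{cg}, is density-regularity with a weak inequality. The optimality of a posted price in the present model thus already follows from their work. Ho's theorem adds that nothing else is optimal. Our argument gives both conclusions at once.

We claim no novelty for the idea of fixing the utility of the highest type and lowering all other utilities as far as possible. Versions of it appear in \citet{pavlov}, \citet{adh}, and \citet[Appendix~B.6]{hzz}, and we believe it also underlies the proof of \citet{gill}. The usual way to sign such a comparison is to integrate by parts, which here would have to be done in the presence of a winning probability that depends on $U$. Our contribution to the proof is the revenue formula \eqref{eq:formula}, which removes that step and makes the winning probability just one more non-decreasing factor. The formula is in the spirit of the demand-profile method \citep{wilson}, which indexes cutoff types by quantity; we index them by $U/\theta$.

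Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} contains the theorem, its complete proof, and the discussion of uniqueness. Section~\ref{sec:cor} treats correlated types, and Section~\ref{sec:end} concludes. The appendices prove only the supplementary results.

\section{Model}\label{sec:model}

The model is that of \citet{ho}. There are $n\ge2$ firms and one agent. Her valuations $\theta_1,\dots,\theta_n$ are independent, and $\theta_i$ has distribution function $F_i$ with a strictly positive, continuously differentiable density $f_i$ on $\Theta_i=[0,\bar\theta_i]$. A \textbf{contract} $(q,t)\in[0,1]\times\mathbb R_{\ge0}$ delivers the good with probability $q$ for a transfer $t$. A \textbf{menu} is a compact set of contracts containing $(0,0)$. The \textbf{posted-price menu} with price $p$ is $M^p=\{(0,0),(1,p)\}$. We write $x_+=\max\{x,0\}$.

A menu $M_i$ of firm $i$ gives the agent the indirect utility
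\[
U_i(\theta_i)=\max_{(q,t)\in M_i}(q\theta_i-t).
\]
Let $(q_i(\theta_i),t_i(\theta_i))$ be the maximizer she selects, with ties resolved toward the higher transfer. The function $U_i$ is convex, non-decreasing and $1$-Lipschitz, and $0\le U_i(\theta_i)\le\theta_i$. The selected contract defines a supporting line of $U_i$, so
\begin{equation}\label{eq:env}
q_i(\theta_i)=U_i'(\theta_i),\qquad t_i(\theta_i)=\theta_iU_i'(\theta_i)-U_i(\theta_i)\qquad\text{almost everywhere.}
\end{equation}
Two menus \textbf{induce the same outcome} if almost every type selects the same contract from both. By \eqref{eq:env} and continuity, this holds exactly when they have the same indirect utility.

Firms post menus simultaneously, and the agent contracts with one firm offering her the highest utility. From the viewpoint of firm $i$, she has an outside option $W_i=\max_{j\ne i}U_j(\theta_j)\ge0$ that is independent of $\theta_i$. For $u\ge0$, its distribution function is
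\[
P_i(u)=\prod_{j\ne i}F_j\bigl(U_j^{-1}(u)\bigr),\qquad\text{where } U_j^{-1}(u)=\max\{\theta_j\in\Theta_j:U_j(\theta_j)\le u\}.
\]
This function is non-decreasing, and $P_i(u)>0$ for $u>0$ because $U_j(\theta_j)\le\theta_j$. Firm $i$'s expected revenue is
\begin{equation}\label{eq:rev}
ER_i(M_i,M_{-i})=\int_0^{\bar\theta_i}t_i(\theta_i)\,P_i(U_i(\theta_i))\,f_i(\theta_i)\,d\theta_i.
\end{equation}
Ties between firms do not affect \eqref{eq:rev}, since $U_i$ is strictly increasing on the set where $t_i>0$. A \textbf{best response} to $M_{-i}$ is a menu maximizing \eqref{eq:rev}, and an \textbf{equilibrium} is a profile of mutual best responses.

\section{Main Result}\label{sec:main}

\subsection{Characterization of the Best Response}

Fix a firm $i$ and rival menus $M_{-i}$. We drop the subscript $i$ when no confusion can arise, and write $ER(M)$ for \eqref{eq:rev}. A posted price $p\in[0,\bar\theta]$ gives indirect utility $(\theta-p)_+$ and earns
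\begin{equation}\label{eq:R}
R(p)=ER(M^p)=p\int_p^{\bar\theta}P(\theta-p)f(\theta)\,d\theta=p\,\mathbb E\bigl[1-F(p+W)\bigr].
\end{equation}
Thus $R$ is continuous, vanishes at $0$ and $\bar\theta$, and is positive in between.

\begin{definition}[\citealp{ho}]
The density $f$ is \textbf{density-regular} if $2f(\theta)+\theta f'(\theta)>0$ on $[0,\bar\theta]$.
\end{definition}

Since $(\theta^2f)'=\theta(2f+\theta f')$, density-regularity makes $\theta^2f(\theta)$ strictly increasing. The proof of the theorem uses it only in this form.

\begin{theorem}\label{thm:br}
Let $f_i$ be density-regular and let $M_{-i}$ be arbitrary. Then firm $i$ has a best response. A menu is a best response if and only if it induces the same outcome as $M^p$ for some maximizer $p$ of $R$. Each best response determines its price uniquely, as $p=\bar\theta_i-U_i(\bar\theta_i)\in(0,\bar\theta_i)$.
\end{theorem}

Theorem~3.1 of \citet{ho} asserts in addition that the price is the same for all best responses, that is, that $R$ has only one maximizer. The proof given there does not address this assertion, and the following example refutes it.

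\begin{example}\label{ex:two}
Let $n=2$ and $\Theta_1=\Theta_2=[0,3]$, with $\theta_1$ uniform. Put
\[
A(x)=4x^2+27(x+1)(x-2)_+^4,\qquad F_2(x)=\frac{A'(x)}{483}=\frac{8x+324(x-2)_+^3+135(x-2)_+^4}{483}.
\]
Then $F_2(0)=0$ and $F_2(3)=1$. Both densities are strictly positive, continuously differentiable and non-decreasing, so both are density-regular. Let firm 2 post the price $0$. Then $P=F_2$, and \eqref{eq:R} gives $R(p)=pA(3-p)/1449$. The identities
\[
p(3-p)^2=4-(4-p)(1-p)^2,\qquad 4-27p(1-p)^2=(1-3p)^2(4-3p)
\]
yield
\[
16-1449\,R(p)=
\begin{cases}
(4-p)(1-p)^2(1-3p)^2(4-3p), & 0\le p\le1,\\
4(4-p)(1-p)^2, & 1\le p\le3.
\end{cases}
\]
The right-hand side is nonnegative and vanishes exactly at $p=1/3$ and $p=1$. By Theorem~\ref{thm:br}, both $M^{1/3}$ and $M^1$ are best responses of firm 1, and they induce different outcomes.
\end{example}

\subsection{Proof of Theorem~\ref{thm:br} and the Role of Density-Regularity}

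\begin{proof}
Define
\[
K(\theta,r)=\theta^2f(\theta)\,P(r\theta).
\]
For each $r>0$, this is strictly increasing in $\theta\in[0,\bar\theta]$, because $\theta^2f(\theta)$ is strictly increasing and $P(r\theta)$ is non-decreasing and positive for $\theta>0$.

\medskip\noindent\emph{Step 1: change variables.} Given a menu $M$, let
\[
s(\theta)=\frac{U(\theta)}{\theta}=\max_{(q,t)\in M}\Bigl(q-\frac t\theta\Bigr),
\qquad
\tau(r)=\inf\{\theta\in(0,\bar\theta]:s(\theta)\ge r\}.
\]
The function $s$ is non-decreasing and locally Lipschitz on $(0,\bar\theta]$, and \eqref{eq:env} says that $t(\theta)=\theta^2s'(\theta)$ almost everywhere. Hence
\begin{equation}\label{eq:formula}
ER(M)=\int_0^{\bar\theta}K\bigl(\theta,s(\theta)\bigr)\,s'(\theta)\,d\theta=\int_0^{s(\bar\theta)}K\bigl(\tau(r),r\bigr)\,dr.
\end{equation}
The second equality is the substitution $r=s(\theta)$. Indeed, $\tau(s(\theta))=\theta$ wherever $s'(\theta)>0$, and levels $r<s(0+)$ contribute nothing because $\tau(r)=0$ there.\footnote{We use the standard rule $\int_a^b g(s(\theta))s'(\theta)\,d\theta=\int_{s(a)}^{s(b)}g(r)\,dr$, valid for $s$ non-decreasing and absolutely continuous on $[a,b]$ and $g\ge0$ Borel \citep[Chapter~7]{rudin}. Take $g(r)=K(\tau(r),r)$ and $b=\bar\theta$, and let $a\downarrow0$.}

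\medskip\noindent\emph{Step 2: compare.} Let $p=\bar\theta-U(\bar\theta)\in[0,\bar\theta]$, and let $s_p,\tau_p$ be the functions of Step~1 for the menu $M^p$. Since $U$ is nonnegative and $1$-Lipschitz, $U(\theta)\ge(\theta-p)_+$, with equality at $\bar\theta$. Thus $s\ge s_p$ and $s(\bar\theta)=s_p(\bar\theta)$, so $\tau\le\tau_p$. By \eqref{eq:formula},
\[
ER(M)\le R(p).
\]
If $s(x)>s_p(x)$ for some $x$, then $\tau(r)\le x<\tau_p(r)$ for all $r\in(s_p(x),s(x))$, as $s_p$ is continuous and non-decreasing. The inequality is then strict. So equality holds exactly when $U(\theta)=(\theta-p)_+$ for all $\theta$.

\medskip\noindent\emph{Step 3: conclude.} The continuous function $R$ attains its maximum, and does so only in $(0,\bar\theta)$. Every menu satisfies $ER(M)\le R(p)\le\max R$, so posting a maximizer of $R$ is a best response. The menu $M$ is a best response exactly when both inequalities are equalities, that is, when $M$ induces the same outcome as $M^p$ and $p$ maximizes $R$. No other price gives the top type the utility $U(\bar\theta)$.
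\end{proof}

Formula \eqref{eq:formula} shows what density-regularity does. The increment $dr$ of surplus, if first granted to type $\theta$, earns $K(\theta,r)\,dr$. For a monopolist this is $\theta^2f(\theta)\,dr$, so density-regularity makes it profitable to withhold each increment until as high a type as possible. Competition pushes in the same direction: a surplus of $r$ units of the good is worth $r\theta$, and so is more likely to beat the rivals when $\theta$ is high. Given the top type's utility $\bar\theta-p$, the constraint $q\le1$ limits the delay to $\tau(r)\le p/(1-r)$. The posted price attains this bound at all levels at once.

\subsection{Equilibrium Analysis}

If all densities are density-regular, Theorem~\ref{thm:br} implies that every equilibrium is equivalent to a profile of posted prices. Ho's proof that an equilibrium exists also needs the optimal price to be unique, which fails in Example~\ref{ex:two}. A condition on the rivals' distributions restores uniqueness without restricting their menus.

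\begin{proposition}\label{prop:unique}
Let $f_i$ be density-regular and let $F_j$ be log-concave for all $j\ne i$. Then for every $M_{-i}$ there is exactly one price $p_i^\star\in\Theta_i$ such that all best responses of firm $i$ induce the same outcome as $M^{p_i^\star}$.
\end{proposition}

A log-concave density has a log-concave distribution function \citep{bb}. The extra condition therefore holds under the hypotheses of Ho's Proposition~3.1, which concerns uniqueness of equilibrium. Ho's fixed-point argument now gives the following.

\begin{cor}\label{cor:eqm}
If every $f_i$ is density-regular and every $F_i$ is log-concave, the menu-posting game has an equilibrium in posted-price menus.
\end{cor}

\section{Correlated Types}\label{sec:cor}

Steps 1 and 2 use the distribution of types only through the monotonicity of $K$, so independence can be weakened. Suppose that the valuations have a strictly positive, continuously differentiable joint density on $\prod_j\Theta_j$. Let $f_i$ be the marginal density of $\theta_i$, and let $F_{-i|i}(\cdot\mid\theta_i)$ be the conditional joint distribution function of the other valuations. Revenue is given by \eqref{eq:rev}, with $P_i(u)$ replaced by
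\[
P_i(\theta_i,u)=F_{-i|i}\bigl((U_j^{-1}(u))_{j\ne i}\mid\theta_i\bigr).
\]

\begin{proposition}\label{prop:cor}
Suppose that $\theta_i^2f_i(\theta_i)F_{-i|i}(x\mid\theta_i)$ is non-decreasing in $\theta_i$ for every $x\in\prod_{j\ne i}(0,\bar\theta_j]$. Then, for every $M_{-i}$, some posted-price menu is a best response of firm $i$. If the function is strictly increasing for every such $x$, all conclusions of Theorem~\ref{thm:br} hold.
\end{proposition}

Differentiation shows that the weak hypothesis is Ho's \emph{correlation-adjusted density-regularity}. Ho applies that condition only to rivals who post prices, whereas here their menus are arbitrary. The strict hypothesis holds when $f_i$ is density-regular and $F_{-i|i}(x\mid\theta_i)$ is non-decreasing in $\theta_i$, which is Ho's case of negative correlation.

\section{Concluding Remarks}\label{sec:end}

Under density-regularity, a menu that is not equivalent to a posted price earns strictly less than the posted price giving the top type the same utility. This price is computed from the menu alone, so the same replacement works against every rival profile. Whether the best \emph{price} is unique is a separate matter, which depends on the rivals' distributions. We have not determined whether density-regularity alone guarantees an equilibrium in pure strategies. Example~\ref{ex:two} shows only that the argument through single-valued best responses does not establish this.

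\appendix

\section{Omitted Proofs of Section~\ref{sec:main}}

\subsection{Proof of Proposition~\ref{prop:unique}}

By Theorem~\ref{thm:br}, it suffices to show that $R$ has only one maximizer.

Each $U_j^{-1}$ is concave because $U_j$ is convex, and each $\log F_j$ is concave and non-decreasing. Hence $P$, which is zero on $(-\infty,0)$, is log-concave on $\mathbb R$.

For $p\in[0,\bar\theta)$, let $Y_p$ have the law of $W$ conditional on $W\le\bar\theta-p$, and put $X_p=p+Y_p$. Then
\[
\Pr(Y_p\le y)=\min\Bigl\{1,\frac{P(y)}{P(\bar\theta-p)}\Bigr\},
\qquad
\Pr(X_p\le x)=\frac{P(x-p)}{P(\bar\theta-p)}\quad(x\le\bar\theta).
\]
The first expression is non-decreasing in $p$. The second is non-increasing in $p$, by log-concavity of $P$. Realize all the $Y_p$, and hence all the $X_p$, by evaluating their quantile functions at one uniform random variable. Then for $p<p'$,
\begin{equation}\label{eq:couple}
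X_p\le X_{p'}\quad\text{and}\quad Y_p\ge Y_{p'}.
\end{equation}
At each realization at least one inequality is strict, since $X_p-Y_p=p$.

On the triangle $0\le y\le x\le\bar\theta$, define
\[
\psi(x,y)=1-F(x)-(x-y)f(x).
\]
We have $\partial\psi/\partial y=f(x)>0$ and $\partial\psi/\partial x=-2f(x)-(x-y)f'(x)$. The latter is affine in $y$, negative at $y=x$, and negative at $y=0$ by density-regularity, so it is negative on the whole triangle. By \eqref{eq:couple}, $D(p)=\mathbb E[\psi(X_p,Y_p)]$ is strictly decreasing.

By \eqref{eq:R}, $R$ is Lipschitz. Except at the countably many $p$ for which $\bar\theta-p$ is an atom of $W$, dominated convergence gives
\[
R'(p)=\mathbb E\Bigl[\bigl(1-F(p+W)-pf(p+W)\bigr)\mathbf 1\{W\le\bar\theta-p\}\Bigr]=P(\bar\theta-p)\,D(p).
\]
Since $P(\bar\theta-p)>0$ and $D$ is strictly decreasing, there is a point $p^\star$ such that $R'>0$ almost everywhere to its left and $R'<0$ almost everywhere to its right. This point is the only maximizer of $R$. \qed

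\subsection{Proof of Corollary~\ref{cor:eqm}}

When all firms post prices, firm $i$ earns $p_i\,\mathbb E[1-F_i(p_i+\max_{j\ne i}(\theta_j-p_j)_+)]$, which is continuous in $(p_1,\dots,p_n)$. By Proposition~\ref{prop:unique} its optimal price is unique, so by Berge's maximum theorem that price is a continuous function of $p_{-i}$. Brouwer's theorem gives a fixed point of the resulting map on $\prod_i\Theta_i$. By Theorem~\ref{thm:br}, each price in this fixed point is a best response among all menus. \qed

\section{Omitted Proof of Section~\ref{sec:cor}}

\subsection{Proof of Proposition~\ref{prop:cor}}

Put $K(\theta,r)=\theta^2f(\theta)P(\theta,r\theta)$. Formula \eqref{eq:formula} holds with the same proof. For $r>0$ and $\theta<\theta'$,
\[
K(\theta,r)\le\theta^2f(\theta)P(\theta,r\theta')\le K(\theta',r).
\]
The second inequality is the hypothesis at $x=(U_j^{-1}(r\theta'))_{j\ne i}$, whose coordinates are positive. Step~2 therefore gives $ER(M)\le R(p)$, where now $R(p)=p\Pr(\theta_i-W\ge p)$.

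The variable $\theta_i-W$ has no atoms, because $W$ depends only on $\theta_{-i}$ and the valuations have a joint density. So $R$ is continuous, and posting a maximizer of $R$ is a best response. Moreover, $R$ vanishes at $0$ and $\bar\theta$, and is positive in between because the joint density is positive. Under the strict hypothesis $K(\cdot,r)$ is strictly increasing for $r>0$, and Steps 2 and 3 apply without change. \qed

\end{document}
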